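\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newenvironment{pf}{\noindent{\bf Proof}\quad}{\hfill$\Box$\medskip}
\title{White-Noise Limits of Stochastic Singular Linear Systems and a Related Linear-Quadratic Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}\quad
When $E$ is singular and noise enters the constraints, the It\^o equation $E\,dx=Ax\,dt+Cx\,dW$ generically has no nonzero solution. We determine what happens when $W$ is replaced by its polygonal interpolation and the mesh tends to zero. We consider limits of the solution operators that lose no degree of freedom at time zero. For one noise and every triple with $\det(sE-A-zC)\not\equiv0$, of any index, we give finite algebraic conditions that are necessary and sufficient for such a limit to exist, in law and in probability. The limit solves a linear equation driven by $W$ and, in some cases, by jump noises independent of $W$. For generic coefficients there are no jumps, and the limit under sampled controls solves a corrected singular equation that is well-posed for every control. If the constraint pencil has no real or infinite eigenvalue, the values and optimal controls of the finite-horizon linear-quadratic problems converge too. With $d\ge2$ noises, convergence in probability generically fails, and a limit in law exists on a nonempty open set of noise coefficients if and only if $d$ is at most the Radon--Hurwitz number of the number of constraints.

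\vspace{2mm}\noindent\textbf{Keywords.}\quad
Singular system, well-posedness, Wong--Zakai approximation, consistency projector, L\'evy process, linear-quadratic optimal control.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 60H10, 34A09, 60F17, 93E20

\section{Introduction}
Singular systems couple differential equations with algebraic constraints. They are standard models for circuits, power networks and economies \cite{Ros,Dai}. The solvability of $E\dot x=Ax+Bu$ is governed by a condition that almost all systems satisfy, the regularity of the pencil $sE-A$. Suppose now that a parameter fluctuates rapidly, so that $(A,B)$ becomes $(A+\xi(t)C,\,B+\xi(t)D)$. It is customary to regard $\xi$ as white noise and to study
\begin{equation}\label{ito}
E\,dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad Ex(0)=x_0 .
\end{equation}
For invertible $E$, the theorem of Wong and Zakai \cite{WZ} justifies this step, up to a correction of the drift. For singular $E$, equation \eqref{ito} can have no solution although the fluctuating systems have solutions that converge.

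\begin{example}\label{ex0}\rm
Consider
\[
dx_1=-x_2\,dt,\qquad 0=(x_1-x_2)\,dt+\sigma(x_1+x_2)\,dW .
\]
For $\sigma=0$ we have $x_1(t)=e^{-t}x_1(0)$. For $\sigma\ne0$ both coefficients of the second equation must vanish, so $x=0$ is the only solution. If $W$ is replaced by a polygonal interpolation with slope $\xi(t)$, there is a unique solution for every $x_1(0)$, and $\dot x_1=\big(1-2/(1-\sigma\xi)\big)x_1$. By Theorem \ref{main}, $x_1(t)$ converges in probability to $e^{t}x_1(0)$ as the mesh tends to zero, whatever $\sigma\neq0$ is.
\end{example}

Much of the literature keeps the noise out of the constraints by assumption, see e.g.\ \cite{Win,HM}. Alabert and Ferrante \cite{AF} allowed additive noise in the constraints and obtained generalized solutions. Suthar and Raha \cite{SR} studied nonlinear It\^o equations with noisy constraints. Li, Nie and Wu \cite{LNW} characterized the well-posedness of \eqref{ito} for $C=0$, for $C=A$ and for strongly regular systems. They solved the related linear-quadratic (LQ) problems and pointed out the difficulty of treating three general matrices $E,A,C$. Li, Wang and Wu \cite{LWW} recently settled the well-posedness of \eqref{ito} for all constant coefficients. Their criterion confirms that well-posedness is exceptional, because each constraint in \eqref{ito} imposes two equations.

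It remains to find out what a fluctuating singular system does outside this exceptional class, and which equation describes it. We answer this question for the polygonal approximations used by Wong and Zakai. These are switched singular systems in the sense of \cite{Tre}. The closest results known to us are the averaging theorems \cite{IPTV,MTV}, which give sufficient conditions for convergence under periodic switching among finitely many modes. Here the modes form a continuum, and their typical size tends to infinity. The difficulties and the results are as follows.

\begin{itemize}
\item The frozen systems depend rationally on the noise, and in higher index the state jumps at every switch. For one noise and all regular triples $(E,A,C)$, Theorem \ref{main} gives necessary and sufficient conditions for a nondegenerate limit (Definition \ref{deflim}) to exist in law, and for it to exist in probability. It also identifies the limit. Although the system is linear and the noise is Gaussian, two kinds of jumps can appear. One comes from double poles of the frozen dynamics. The other comes from pairs of consecutive consistency projectors. Necessity is proved by inserting a rare value of the noise at a random time.

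\item For generic coefficients, the limit under sampled controls solves
\begin{equation}\label{corr}
\left\{\begin{aligned}
&E\,dx=(Ax+Bu+C\lambda)\,dt+(Cx+Du)\,dW,\qquad Ex(0)=x_0,\\
&E\lambda=\tfrac12(Cx+Du),
\end{aligned}\right.
\end{equation}
see Theorem \ref{gen}. For invertible $E$, the term $C\lambda$ is the classical correction. For singular $E$, the component of $\lambda$ in $\ker E$ supplies the unknowns that \eqref{ito} lacks. Equation \eqref{corr} is generically well-posed for all $u$ and all $x_0\in\im E$.

\item If the constraint pencil has no real or infinite eigenvalue, the finite-horizon LQ problems of the fluctuating systems converge to the LQ problem for \eqref{corr}, which is solved by a Riccati equation (Theorem \ref{lq}).

\item For several noises we settle the generic case (Theorem \ref{multi}). Either there is no limit, or the limit contains an additional Brownian motion. Which of these can occur robustly is decided by the Radon--Hurwitz number.
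\end{itemize}

Section 2 fixes the setting. Section 3 proves the classification. Section 4 treats the corrected equation and the LQ problem, and Section 5 treats several noises. Examples and conclusions follow in Sections 6 and 7. The appendix contains a Poisson approximation needed in Section 3.

\section{Notations and preliminaries}
Until Section 5, $W$ is a one-dimensional Brownian motion, with augmented filtration $\{\mathcal F_t\}$. We write $|\cdot|$ for the Euclidean and operator norms, $\Rightarrow$ for convergence in law, and $\Op(1)$ for a tight family. The letter $c$ denotes positive constants that may change. The space of adapted processes with $\|u\|^2=\Ex\int_0^T|u|^2dt<\infty$ is $L^2_{\mathcal F}$. Let $E,A,C\in\R^{n\times n}$, $B,D\in\R^{n\times l}$ and $m=\operatorname{rank}E$.

\begin{definition}\rm
The triple $(E,A,C)$ is \emph{regular} if the polynomial $\det(sE-A-zC)$ is not identically zero. Its degree in $s$ is denoted by $r$.
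\end{definition}

If the triple is not regular, none of the frozen systems $E\dot x=(A+zC)x$ is uniquely solvable. If $r=0$, almost all of them have no dynamics. We therefore assume regularity and $r\ge1$. Expand at $s=\infty$,
\[
E(sE-A-zC)^{-1}=(\text{a polynomial in }s)+\Pi(z)s^{-1}+\Lambda(z)s^{-2}+\cdots,
\]
and regard $\Pi(z),\Lambda(z)$ as operators on $\im E$. They are rational in $z$. For all but finitely many $z$, the Weierstrass form \cite[Chapter 1]{Dai} shows that $\Pi(z)$ is a projector of rank $r$ and that $\Lambda=\Pi\Lambda\Pi$. Moreover, the unique distributional solution of the frozen system with $Ex(0-)=y$ satisfies $Ex(t)=e^{t\Lambda(z)}\Pi(z)y$ for $t>0$. We call $\Pi(z)$ the \emph{consistency projector}.

For a mesh $h>0$, put $t_k=kh$, $\Delta W_k=W(t_k)-W(t_{k-1})$ and $\xi_k=\Delta W_k/h$. Let $W_h$ be the polygonal interpolation of $W$. The system $E\dot x=(A+\dot W_hC)x$ is solved interval by interval, as in \cite{Tre}. Its solution operator $Ex(0-)\mapsto Ex(t_k-)$ is
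\[
\Phi_h(t)=M_h(\xi_k)\cdots M_h(\xi_1),\qquad k=\lceil t/h\rceil,\qquad M_h(z)=e^{h\Lambda(z)}\Pi(z).
\]

\begin{definition}\label{deflim}\rm
The system has a \emph{white-noise limit} if, for every $t>0$, $\Phi_h(t)\Rightarrow\Phi(t)$ as $h\to0$ for some random operator $\Phi(t)$, and $\Phi(t)\Rightarrow P$ as $t\downarrow0$ for some deterministic operator $P$ of rank $r$. The limit is \emph{strong} if each $\Phi_h(t)$ converges in probability.
\end{definition}

The requirement on $P$ is the initial condition. It says that the limit starts with the same $r$ degrees of freedom as the approximations. We do not classify degenerate limits, such as the instantaneous collapse caused by $\Lambda(z)=-z^2I$.

After a change of coordinates we may take $E=\operatorname{diag}(I_m,0)$ and partition all matrices accordingly. Then $r=m$ exactly when $\det(A_{22}+zC_{22})\not\equiv0$. In this \emph{index-one} case $\Pi=I$, the state does not jump, and
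\begin{equation}\label{schur}
\Lambda(z)=A_{11}+zC_{11}-(A_{12}+zC_{12})(A_{22}+zC_{22})^{-1}(A_{21}+zC_{21}).
\end{equation}

We use the following case of the stability theorem for stochastic differential equations, see \cite[Theorem 5.4]{KP} and \cite[Section IX.6]{JS}.

\begin{lemma}\label{kp}
Let $Z_h(t)=\sum_{k\le t/h}\Delta_k$ be matrix-valued. Suppose that, on every bounded interval and in some filtration depending on $h$, $Z_h$ is the sum of a martingale bounded in $L^2$ uniformly in $h$ and an adapted process of total variation $\Op(1)$. Suppose that $(W,Z_h)\Rightarrow(W,Z)$ in the Skorokhod topology, where $Z$ is a L\'evy process. Then $X_h(t)=(I+\Delta_{\lfloor t/h\rfloor})\cdots(I+\Delta_1)$ satisfies $(W,X_h)\Rightarrow(W,X)$, where
\begin{equation}\label{X}
dX(t)=dZ(t)\,X(t-),\qquad X(0)=I.
\end{equation}
\end{lemma}

If $Z$ is a function of $W$, the joint convergence implies convergence in probability at each fixed time.

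For an array $(\alpha_k)_{k\le\lceil T/h\rceil}$ we write $\|\alpha\|_q=(\sum_k|\alpha_k|^q)^{1/q}$. The array is \emph{negligible} if $\|\alpha\|_1\to0$ in probability. This holds if $\Ex[|\alpha_k|\wedge1]=o(h)$ uniformly in $k$. The density of $\xi_k$ is $\sqrt{h/2\pi}\,e^{-hz^2/2}\le\sqrt h$. Hence, for $p\in\R$, $\kappa\geq1$ and small $h$,
\begin{equation}\label{est}
\Ex\Big[\frac{h}{|\xi_k-p|}\wedge1\Big]\le ch^{3/2}\log\frac1h,\qquad
\Ex\Big[\frac{h}{(\xi_k-p)^2}\wedge\kappa\Big]\le c\sqrt\kappa\,h .
\end{equation}

\section{The white-noise limit of a singular linear system}
\subsection{The classification theorem}
We introduce the following assumption.
\begin{itemize}
\item (H1) The limit $P=\lim_{|z|\to\infty}\Pi(z)$ exists, and $P\Pi(z)P\equiv P$.
\end{itemize}
Under (H1), $P$ is a projector of rank $r$. We regard
\[
F(z)=P\Lambda(z)P,\qquad K(z,w)=P\Pi(z)\Pi(w)P-P
\]
as $r\times r$ matrices acting on $\im P$. Let $\Pi_{p,j}$ be the coefficient of $(z-p)^{-j}$ in the Laurent expansion of $\Pi$ at $p$.
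\begin{itemize}
\item (H2) $F(z)=O(|z|)$ at infinity, and the real poles of $F$ have order at most two.
\item (H3) For every real pole $p$ of $\Pi$ and every $j\ge1$, both $P\Pi(z)\Pi_{p,j}P$ and $P\Pi_{p,j}\Pi(z)P$ are $O(|z|^{-j-1})$ at infinity.
\item (H2)$'$ $F(z)=O(|z|)$ at infinity, and the real poles of $F$ are simple.
\item (H3)$'$ $K\equiv0$.
\end{itemize}
These are finitely many conditions on explicit rational functions. The primed conditions imply the unprimed ones.

Under (H2), let $F_1z+F_0$ be the polynomial part of $F$. For each real pole $p$ of $F$, let $\Gamma_p$ be the coefficient of $(z-p)^{-2}$, and put $\gamma_p(\theta)=e^{\Gamma_p/\theta^2}-I$. Let $\mathcal N_p$ and $\mathcal N$ be Poisson random measures with intensities $dt\,d\theta/\sqrt{2\pi}$ and $dt\,dz\,dw/2\pi$, independent of each other and of $W$. Define
\begin{equation}\label{Z}
\begin{aligned}
Z(t)={}&F_1W(t)+\big(F_0+\tfrac12F_1^2\big)t+\sum_p\int_0^t\!\!\int_\R\gamma_p(\theta)\,\mathcal N_p(ds,d\theta)\\
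&+\lim_{\rho\to\infty}\int_0^t\!\!\int_{[-\rho,\rho]^2}K(z,w)\,\mathcal N(ds,dz,dw).
\end{aligned}
\end{equation}

\begin{theorem}\label{main}
Let $(E,A,C)$ be regular with $r\ge1$.
\begin{itemize}
\item[\rm(a)] A white-noise limit exists if and only if {\rm(H1)}, {\rm(H2)} and {\rm(H3)} hold. In that case the limit in \eqref{Z} exists in probability, and the finite-dimensional distributions of $\Phi_h$ converge, jointly with $W$, to those of $X(\cdot)P$, where $X$ solves \eqref{X}.
\item[\rm(b)] A strong white-noise limit exists if and only if {\rm(H1)}, {\rm(H2)$'$} and {\rm(H3)$'$} hold. In that case $X$ solves the Stratonovich equation $dX=F_0X\,dt+F_1X\circ dW$.
\end{itemize}
\end{theorem}

In index one, (H1) and (H3)$'$ hold automatically, and only the poles of \eqref{schur} matter.

We first record some algebra. Suppose only that $\Pi(z)\to P$ at infinity. Write operators in blocks with respect to $\im P\oplus\ker P$, and let $[\,\cdot\,]$ denote the upper left block. Since $[\Pi(z)]\to I$ and $\Pi(z)$ has rank $r$, there are rational matrices $U,V$ vanishing at infinity such that
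\begin{equation}\label{UV}
\Pi=\binom IU[\Pi]\,(I\ \ V),\qquad M_h=\binom IU[M_h]\,(I\ \ V).
\end{equation}
With $K(z,w)=V(z)U(w)$ we obtain
\begin{equation}\label{prod}
[M_h(z_k)\cdots M_h(z_1)]=[M_h(z_k)]\big(I+K(z_k,z_{k-1})\big)[M_h(z_{k-1})]\cdots\big(I+K(z_2,z_1)\big)[M_h(z_1)].
\end{equation}
Condition (H1) means $[\Pi]\equiv I$. In that case the two definitions of $K$ agree, and $\Pi^2=\Pi$ gives
\[
V(z)U(z)\equiv0,\qquad [M_h]=e^{hF}.
\]
Let $U_{p,j},V_{p,j}$ be the Laurent coefficients of $U,V$, indexed as for $\Pi$. Under (H1), condition (H3) says that $V(z)U_{p,j}$ and $V_{p,j}U(z)$ are $O(|z|^{-j-1})$. By partial fractions, (H1) and (H3) yield a number $\rho_0\ge2$, exceeding the moduli of all poles, such that
\begin{equation}\label{Kb}
|K(z,w)|+|K(w,z)|\le\frac c{|z|}\Big(1+\sum_{p,j}|z(w-p)|^{-j}\Big),\qquad |z|\ge\rho_0,\ w\in\R .
\end{equation}
The sum is finite and runs over the real poles of $\Pi$.

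\subsection{Necessity}
Throughout this subsection a white-noise limit is assumed to exist.

\begin{lemma}\label{lemP}
The operator $P$ of Definition \ref{deflim} is a projector, and $\Pi(z)\to P$ as $|z|\to\infty$.
\end{lemma}
\begin{pf}
The subspaces $\im\Pi(z)$ and $\ker\Pi(z)$ form rational curves in Grassmannians. They therefore have limits $\mathcal R$ and $\mathcal K$ as $|z|\to\infty$. The image of $\Phi_h(t)$ lies in $\im\Pi(\xi_{\lceil t/h\rceil})$, its kernel contains $\ker\Pi(\xi_1)$, and $|\xi_k|\to\infty$ in probability. Letting $h\to0$ and then $t\to0$ gives $\im P\subset\mathcal R$ and $\ker P\supset\mathcal K$. Both are equalities because $P$ has rank $r$.

If $t/h$ is an integer, $\Phi_h(2t)$ is a product of two independent copies of $\Phi_h(t)$. The same limits give $P^2=P$. Thus $\mathcal R$ and $\mathcal K$ are complementary, and the projectors $\Pi(z)$ converge to $P$.
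\end{pf}

The next lemma says that a pattern of noise values which occurs often enough must act trivially. Its proof uses the familiar second-moment comparison of a law with its size-biased version.

Fix $\ell\in\{1,2\}$ and let $h\to0$ along a sequence. Let $\mathcal B_h\subset\R^\ell$ be Borel sets with $\pi_h=\Pb((\xi_1,\dots,\xi_\ell)\in\mathcal B_h)>0$. Let $(\zeta_1,\dots,\zeta_\ell)$ have the law of $(\xi_1,\dots,\xi_\ell)$ conditioned on $\mathcal B_h$. Let $\zeta_0,\zeta_{\ell+1}$ be further independent copies of $\xi_1$, and put
\[
\mathcal D_h=\big(I+K(\zeta_{\ell+1},\zeta_\ell)\big)\,[M_h(\zeta_\ell)\cdots M_h(\zeta_1)]\,\big(I+K(\zeta_1,\zeta_0)\big).
\]

\begin{lemma}\label{ins}
We have $\mathcal D_h\to I$ in probability in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\pi_h/h\to\infty$;
\item[\rm(ii)] the limit is strong, $\liminf\pi_h/h>0$, and the sets $\mathcal B_h$ are uniformly bounded.
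\end{itemize}
\end{lemma}
\begin{pf}
Fix $t>0$, and let $N=\lceil t/h\rceil$ and $N'=\lfloor N/\ell\rfloor-2$. Choose $j$ uniformly in $\{1,\dots,N'\}$ and replace $(\xi_{j\ell+1},\dots,\xi_{j\ell+\ell})$ by $(\zeta_1,\dots,\zeta_\ell)$, all choices being independent. Denote the modified objects by $\Phi_h'$ and $W_h'$. The law of the modified sequence has density $S/(N'\pi_h)$ with respect to the original law, where $S$ counts the blocks that lie in $\mathcal B_h$. Since $S$ is binomial, this density has mean one and variance at most $1/(N'\pi_h)$.

We claim that $\Phi_h'(t)\Rightarrow\Phi(t)$. In case (i), the total variation distance between the two laws tends to zero, which proves the claim.

In case (ii), the densities are bounded in $L^2$, and $\Phi(t)$ is a measurable function of $W|_{[0,t+1]}$. Given $\eta,\varepsilon>0$, choose a uniformly continuous $f$ on $C[0,t+1]$ with $\Pb(|\Phi(t)-f(W)|>\eta)<\varepsilon$. Then $\Pb(|\Phi_h(t)-f(W_h)|>2\eta)\le2\varepsilon$ for small $h$. This event depends only on the $\xi_k$, so the Cauchy--Schwarz inequality gives
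\[
\Pb(|\Phi_h'(t)-f(W_h')|>2\eta)\le c\sqrt\varepsilon .
\]
Since the $\mathcal B_h$ are bounded, $W_h'-W_h\to0$ uniformly in probability. Hence $\Phi_h'(t)-\Phi_h(t)\to0$ in probability, and the claim follows.

Let $\Phi^-$ and $\Phi^+$ be the products of the factors before and after the inserted block. By \eqref{prod},
\[
[\Phi_h'(t)]=[\Phi^+]\,\mathcal D\,[\Phi^-],
\]
where $\mathcal D$ has the law of $\mathcal D_h$. The number of factors in each of $\Phi^\pm$ is uniform on $N'$ distinct values in $\{1,\dots,N-1\}$. Therefore
\[
\Pb(|\Phi^\pm-P|\ge\eta)\le\frac1{N'h}\int_0^t\Pb(|\Phi_h(s)-P|\ge\eta)\,ds .
\]
Put $\omega(t)=\sup_{0<s\le t}\Pb(|\Phi(s)-P|\ge\eta)$. By the portmanteau theorem and Fatou's lemma, the upper limit of the right side is at most $\ell\omega(t)$. If $\Phi^\pm$ and $\Phi_h'(t)$ are all within a small $\eta$ of $P$, then $|\mathcal D-I|\le c\eta$. Thus
\[
\limsup_h\Pb(|\mathcal D_h-I|>c\eta)\le(2\ell+1)\,\omega(t).
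\]
The left side does not depend on $t$, and $\omega(t)\to0$ as $t\downarrow0$.
\end{pf}

We now derive the conditions of Theorem \ref{main}.

\smallskip\noindent\emph{Condition} (H1). Take $\ell=1$ and let $\mathcal B_h$ be a fixed compact interval free of poles of $\Pi,\Lambda,U,V$. Then $\pi_h\ge c\sqrt h$. Since $U,V$ vanish at infinity, $\mathcal D_h-[\Pi(\zeta_1)]\to0$ in probability. The law of $\zeta_1$ tends to the uniform law on the interval. Lemma \ref{ins}(i) gives $[\Pi]=I$ on the interval, and hence everywhere.

\smallskip\noindent\emph{Conditions} (H3) \emph{and} (H3)$'$. Take $\ell=2$. Let $\mathcal B$ be a compact set of positive area on which $|K(z_2,z_1)|>\eta$ and neither coordinate is a pole. For $\mathcal B_h=\mathcal B$ we have
\[
\pi_h/h\to\operatorname{area}(\mathcal B)/2\pi,\qquad \mathcal D_h-I-K(\zeta_2,\zeta_1)\to0\ \text{ in probability}.
\]
If the limit is strong, Lemma \ref{ins}(ii) excludes every such set, so $K\equiv0$. In general, such sets cannot have arbitrarily large area, since a diagonal sequence would contradict Lemma \ref{ins}(i). Hence $\{|K|>\eta\}$ has finite area for every $\eta>0$.

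Suppose that (H3) fails at $p$, say for $V(z)U_{p,j}$. The other case is symmetric. For each $j\geq1$ with $V(z)U_{p,j}\not\equiv0$, write $V(z)U_{p,j}=z^{-n_j}(c_j+o(1))$ with $c_j\ne0$ and $n_j\ge1$. Then $\alpha=\min_jn_j/j$ lies in $(0,1]$. As $z\to+\infty$,
\[
K(z,p+\theta z^{-\alpha})\longrightarrow\sum_{j:\,n_j=\alpha j}c_j\theta^{-j},
\]
locally uniformly in $\theta>0$. The limit is bounded away from zero on some interval. So for some $\eta>0$ the set $\{|K|>\eta\}$ has area at least $c\int^\infty z^{-\alpha}dz=\infty$, a contradiction.

\smallskip\noindent\emph{Conditions} (H2) \emph{and} (H2)$'$. Take $\ell=1$. Suppose that $F$ has a pole of order $q\ge2$, at infinity or at a real point $p$, with leading coefficient $F_*$. Choose $a>0$ so small that $e^{sF_*}\ne I$ for $s\in[a,2a]$. In the two cases put, respectively,
\[
\mathcal B_h=\{z>0:\ a\le hz^q\le2a\},\qquad \mathcal B_h=\{z>p:\ a\le h(z-p)^{-q}\le2a\}.
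\]
Then $\pi_h\ge ch^{1/2-1/q}$ in the first case, and $\pi_h\ge ch^{1/2+1/q}$ in the second. In both cases $e^{hF}$ stays away from $I$ on $\mathcal B_h$, and $\mathcal B_h$ is at distance at least $c\sqrt h$ from the real poles of $\Pi$. By \eqref{Kb}, the two outer factors of $\mathcal D_h$ tend to $I$ in probability. So $\mathcal D_h$ does not tend to $I$.

Lemma \ref{ins}(i) now excludes $q\ge2$ at infinity and $q\ge3$ at a real point. If the limit is strong, Lemma \ref{ins}(ii) also excludes $q=2$ at a real point. This proves necessity in both parts of Theorem \ref{main}.\hfill$\Box$

\subsection{Sufficiency}
Assume (H1)--(H3) and fix $T>0$. Let $\xi_0$ be an additional independent copy of $\xi_1$, and put
\[
e_k=e^{hF(\xi_k)}-I,\qquad K_k=K(\xi_k,\xi_{k-1}),\qquad \theta_{k,p}=(\xi_k-p)/\sqrt h .
\]

\noindent\emph{Step 1: the exponential factors.} By (H2),
\[
hF(\xi_k)=(F_1\Delta W_k+F_0h)+\sum_p\Gamma_p\theta_{k,p}^{-2}+h\varrho(\xi_k),
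\]
where $\varrho$ is rational, vanishes at infinity and has only simple real poles. By \eqref{est}, the array $h\varrho(\xi_k)$ is negligible and $\|\theta_{\cdot,p}^{-2}\|_1=\Op(1)$. Also $\max_k|\Delta W_k|=\Op(h^{1/3})$, and $\theta_{k,p}^{-2}\theta_{k,p'}^{-2}\le ch(\theta_{k,p}^{-2}+\theta_{k,p'}^{-2})$ for $p\ne p'$. Hence the product of the norms of any two different summands is negligible.

For a fixed number of matrices $a_i$ of norm at most $\kappa$,
\[
\Big|e^{\sum a_i}-I-\sum_i(e^{a_i}-I)\Big|\le c_\kappa\sum_{i<i'}|a_i||a_{i'}| .
\]
The maxima over $k$ of our summands are $\Op(1)$, so
\begin{equation}\label{ek}
e_k=F_1\Delta W_k+F_0h+\tfrac12F_1^2(\Delta W_k)^2+\sum_p\gamma_p(\theta_{k,p})+\text{negligible}.
\end{equation}
In particular $\|e\|_2=\Op(1)$.

\smallskip\noindent\emph{Step 2: the projector factors.} Let $\phi(z)=z/(1+z^2)$. Write $U=U_1\phi+\tilde U$ and $V=V_1\phi+\tilde V$, with $\tilde U,\tilde V=O(z^{-2})$ at infinity. From $V(z)U(z)\equiv0$ we get $V_1U_1=0$. From (H3) we get $V_1U_{p,j}=0$ and $V_{p,j}U_1=0$. Thus $a=V_1\tilde U$ and $b=\tilde VU_1$ have no real poles and are bounded by $c/(1+z^2)$. Moreover,
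\begin{equation}\label{Kdec}
K(z,w)=\phi(z)a(w)+b(z)\phi(w)+K^0(z,w),\qquad K^0(z,w)=\tilde V(z)\tilde U(w).
\end{equation}
We claim that
\begin{equation}\label{K0}
\iint_{\R^2}\big(|K^0|\wedge1\big)\,dz\,dw<\infty .
\end{equation}
For $|z|,|w|\ge\rho_0$ we have $|K^0|\le cz^{-2}w^{-2}$. For $|z|\ge\rho_0\ge|w|$, (H3) gives
\[
|K^0|\le cz^{-2}+c\sum_{p,j}|z|^{-j-1}|w-p|^{-j}.
\]
After truncation at one, the $(p,j)$ term has integral at most $c|z|^{-1-1/j}\log|z|$ over $|w|\le\rho_0$, and this is integrable in $z$. The region $|w|\ge\rho_0\ge|z|$ is symmetric, and the remaining square has finite area. This proves \eqref{K0}.

The density of $(\xi_k,\xi_{k-1})$ is at most $h$, and by \eqref{K0} the area of $\{|K^0|>\kappa\}$ tends to zero as $\kappa\to\infty$. Hence the array $K^0(\xi_k,\xi_{k-1})$ has $\|\cdot\|_1=\Op(1)$. We also have
\[
\Ex|\phi(\xi_k)|\le c\sqrt h\log\tfrac1h,\qquad \Ex\phi(\xi_k)^2+\Ex|a(\xi_k)|+\Ex|b(\xi_k)|\le c\sqrt h .
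\]
It follows that $\|K_\cdot\|_1=\Op(\log\frac1h)$ and $\|K_\cdot\|_2=\Op(1)$.

\smallskip\noindent\emph{Step 3: the array $e_kK_k$ is negligible.} The first three terms of \eqref{ek} are uniformly $\Op(h^{1/3})$, and $\max_k|K_k|=\Op(1)$. By Step 2, only the terms $\gamma_p(\theta_{k,p})K_k$ need attention. Since the density of $\theta_{k,p}$ is at most $h$,
\[
\Ex\big[(\theta_{k,p}^{-2}\wedge1)(|K_k|\wedge1)\big]\le h\int_\R(\theta^{-2}\wedge1)\,\Ex\big[|K(p+\sqrt h\,\theta,\xi_0)|\wedge1\big]\,d\theta .
\]
By \eqref{Kb}, the inner expectation tends to zero for each $\theta\ne0$. So the right side is $o(h)$. As $\max_k\theta_{k,p}^{-2}=\Op(1)$, the assertion follows.

\smallskip\noindent\emph{Step 4: a change of variables.} The term $b(\xi_k)\phi(\xi_{k-1})$ in $K_k$ is not a martingale difference, and its compensator need not have bounded variation uniformly in $h$. To remove the compensator, let $\bar b=\Ex b(\xi_1)=O(\sqrt h)$ and $\mathcal G(z)=I+\bar b\,\phi(z)$. Define
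\[
I+\Delta_k=\mathcal G(\xi_k)(I+e_k)(I+K_k)\,\mathcal G(\xi_{k-1})^{-1}.
\]
Put $Y_k=e_k+K_k+e_kK_k$ and $\phi_k=\phi(\xi_k)$. Then
\[
\big|\Delta_k-Y_k-\bar b(\phi_k-\phi_{k-1})\big|\le c\sqrt h\,(|\phi_k|+|\phi_{k-1}|)(|Y_k|+\sqrt h).
\]
The right side is negligible by the Cauchy--Schwarz inequality, because $\|\phi_\cdot\|_2=\Op(h^{-1/4})$ and $\|Y\|_2=\Op(1)$. With Step 3 we obtain
\begin{equation}\label{Dk}
\Delta_k=e_k+K_k+\bar b(\phi_k-\phi_{k-1})+\text{negligible}.
\end{equation}
The variables
\[
\mu_k=F_1\Delta W_k+\phi_ka(\xi_{k-1})+(b(\xi_k)-\bar b)\phi_{k-1}+\bar b\,\phi_k
\]
are martingale differences for $\sigma(\xi_0,\dots,\xi_k)$, since $\phi$ is odd. They satisfy $\Ex|\mu_k|^2\le ch$. By \eqref{ek}, \eqref{Kdec} and \eqref{Dk}, $\|\Delta-\mu\|_1=\Op(1)$. So $Z_h(t)=\sum_{k\le t/h}\Delta_k$ has the decomposition required in Lemma \ref{kp}. Lemma \ref{app} in the appendix shows that $(W,Z_h)\Rightarrow(W,Z)$. Hence $(W,X_h)\Rightarrow(W,X)$.

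\smallskip\noindent\emph{Step 5: conclusion.} By \eqref{UV} and \eqref{prod},
\[
\Phi_h(t_k)=\binom I{U(\xi_k)}\mathcal G(\xi_k)^{-1}X_h(t_k)\,\mathcal G(\xi_0)(I+K_1)^{-1}\big(I\ \ V(\xi_1)\big).
\]
For $k=\lceil t/h\rceil$, the factors to the left and right of $X_h$ converge in probability to $\binom I0$ and $(I\ \ 0)$. The process $X$ has no fixed time of discontinuity, and $X(0+)=I$. This proves (a). Under (H2)$'$ and (H3)$'$, the jump terms in \eqref{Z} vanish and $Z$ is a function of $W$. This proves (b).\hfill$\Box$

\section{The corrected equation and the finite-horizon LQ control problem}
In this section $E=\operatorname{diag}(I_m,0)$ with $1\le m<n$. We write $y$ for the first $m$ components of $x$, and $x_0=(y_0,0)$. We use the following assumptions on the constraint pencil $A_{22}+zC_{22}$.
\begin{itemize}
\item (H4) $C_{22}$ is invertible, and the real eigenvalues of $C_{22}^{-1}A_{22}$ are semisimple.
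\item (H4)$'$ $C_{22}$ is invertible, and $C_{22}^{-1}A_{22}$ has no real eigenvalue.
\end{itemize}
Assumption (H4) holds on an open dense set of coefficients of full measure. Assumption (H4)$'$ defines an open set, which is nonempty when $n-m$ is even. It holds, for instance, if $A_{22}+A_{22}^\T<0$ and $C_{22}$ is skew-symmetric and invertible.

\subsection{Well-posedness and convergence}
For invertible $C_{22}$, put
\[
L=\big(I\ \ -C_{12}C_{22}^{-1}\big),\qquad N_y=\binom I{-C_{22}^{-1}C_{21}},\qquad N_u=\binom0{-C_{22}^{-1}D_2},
\]
\begin{equation}\label{FG}
F_1=LCN_y,\qquad F_0=LAN_y,\qquad G_1=LD,\qquad G_0=L(AN_u+B),
\end{equation}
and $\tilde A=F_0+\frac12F_1^2$, $\tilde B=G_0+\frac12F_1G_1$. Note that $LC=(F_1\ \ 0)$.

\begin{proposition}\label{wp}
Let $C_{22}$ be invertible.
\begin{itemize}
\item[\rm(a)] For every $y_0\in\R^m$ and $u\in L^2_{\mathcal F}$, equation \eqref{corr} has a unique solution $(x,\lambda)$ in $L^2_{\mathcal F}$. It satisfies $x=N_yy+N_uu$, where
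\begin{equation}\label{red}
dy=(\tilde Ay+\tilde Bu)\,dt+(F_1y+G_1u)\,dW,\qquad y(0)=y_0 .
\end{equation}
\item[\rm(b)] Put $A_*=A_{21}-A_{22}C_{22}^{-1}C_{21}$. If the pair $(F_1,A_*)$ is observable, which is the generic case, then \eqref{ito} with $u=0$ has no nonzero solution.
\end{itemize}
\end{proposition}
\begin{pf}
(a) The lower block of $E\lambda=\frac12(Cx+Du)$ is equivalent to $x=N_yy+N_uu$. Then $Cx+Du=(F_1y+G_1u,\,0)$, and the upper block gives $\lambda_1=\frac12(F_1y+G_1u)$. The lower block of the differential equation now says $(Ax+Bu+C\lambda)_2=0$, which determines $\lambda_2$. Given this relation, the upper block is equivalent to the equation obtained by applying $L$, and that equation is \eqref{red}.

(b) The drift and diffusion of the lower block of \eqref{ito} both vanish. So $x=N_yy$ and $A_*y=0$, and $y$ has diffusion coefficient $F_1y$. Taking diffusion coefficients repeatedly gives $A_*F_1^jy=0$ for all $j\ge0$. Hence $y=0$. Observability is generic because $F_1$ and $A_*$ vary freely with $C_{11}$ and $A_{21}$.
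\end{pf}

Part (b) can also be read off from \cite[Theorem 3.7]{LWW}.

Now let $h=T/N$. Let $\mathcal U_h\subset L^2_{\mathcal F}$ consist of the \emph{sampled controls}, which equal an $\mathcal F_{t_{k-1}}$-measurable value $u_k$ on each interval $(t_{k-1},t_k]$. For $u\in\mathcal U_h$, let $x_h^u$ solve
\begin{equation}\label{phys}
E\dot x=Ax+Bu+(Cx+Du)\dot W_h,\qquad Ex(0)=x_0 .
\end{equation}
Let $x^u$ denote the state in \eqref{corr}.

\begin{theorem}\label{gen}
Assume {\rm(H4)}. If $u_h\in\mathcal U_h$ and $u_h\to u$ in $L^2_{\mathcal F}$, then $x_h^{u_h}\to x^u$ in $dt\otimes\Pb$-measure, and $Ex_h^{u_h}(T)\to Ex^u(T)$ in probability. Under {\rm(H4)$'$} there are numbers $\varepsilon_h\to0$ such that
\begin{equation}\label{unif}
\|x_h^u-x^u\|^2+\Ex|Ex_h^u(T)-Ex^u(T)|^2\le\varepsilon_h\big(|y_0|^2+\|u\|^2\big)\qquad\text{for all }u\in\mathcal U_h .
\end{equation}
\end{theorem}
\begin{pf}
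Let $u\in\mathcal U_h$. Almost surely all the matrices $A_{22}+\xi_kC_{22}$ are invertible. Eliminating the algebraic variables from \eqref{phys}, we find that $v_h=(y_h,u)$ satisfies, on the $k$-th interval,
\begin{equation}\label{elim}
\dot v_h=\big(\hat F_1\xi_k+\hat F_0+\varrho(\xi_k)\big)v_h,\qquad x_h^u=N_yy_h+N_uu+\psi(\xi_k)v_h,\qquad \hat F_i=\begin{pmatrix}F_i&G_i\\0&0\end{pmatrix}.
\end{equation}
Here $\varrho$ and $\psi$ are rational and vanish at infinity. The coefficients $\hat F_i$ come from expanding $(A_{22}+zC_{22})^{-1}=z^{-1}C_{22}^{-1}-z^{-2}C_{22}^{-1}A_{22}C_{22}^{-1}+O(z^{-3})$. The real poles of $\varrho$ and $\psi$ are simple under (H4), and there are none under (H4)$'$.

Replace $\varrho$ by zero within distance $h^{2/3}$ of its real poles. This changes $y_h$ only on an event of probability $O(h^{1/6})$, and not at all under (H4)$'$. After the replacement $|h\varrho|\le ch^{1/3}$, and \eqref{est} gives $\Ex|h\varrho(\xi_k)|+\Ex|h\varrho(\xi_k)|^2=o(h)$.

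Compare the one-step propagator of \eqref{elim} with that of \eqref{red} for frozen control. Both are independent of $\mathcal F_{t_{k-1}}$. Both have mean $I+h(\hat F_0+\frac12\hat F_1^2)+o(h)$, and both differ from $I+\hat F_1\Delta W_k$ by a matrix with second moment $o(h)$. So $\delta_k=y_h(t_k)-y(t_k)$ satisfies
\[
\delta_k-\delta_{k-1}=a_k\delta_{k-1}+\Theta_k\binom{y(t_{k-1})}{u_k},
\]
where $a_k,\Theta_k$ are independent of $\mathcal F_{t_{k-1}}$ and
\[
|\Ex a_k|+\Ex|a_k|^2=O(h),\qquad |\Ex\Theta_k|+\Ex|\Theta_k|^2=o(h).
\]
Split $a_k$ and $\Theta_k$ into their means and centered parts. Orthogonality of martingale differences and the discrete Gronwall inequality give
\[
\max_k\Ex|\delta_k|^2\le o(1)\big(|y_0|^2+\|u\|^2\big).
\]
Within one interval, each of $y_h$ and $y$ moves in mean square by at most $ch$ times the second moment of the state and control at the left endpoint. Thus the same bound holds for $\|y_h-y\|^2$.

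Since $\psi(\xi_k)\to0$ in probability and $u\mapsto y$ is continuous, the first assertion follows. Under (H4)$'$, $\psi$ is bounded, and $|v_h(t)|\le e^{c(|\Delta W_k|+h)}|(y_h(t_{k-1}),u_k)|$ on the $k$-th interval. Since $\Ex\big[|\psi(\xi_k)|^2e^{2c|\Delta W_k|}\big]\to0$, independence gives \eqref{unif}.
\end{pf}

\begin{remark}\rm
Under (H4)$'$ and for $u=0$, the limit does not depend on the use of polygons. Let $w_h$ be absolutely continuous paths such that $w_h\to W$ uniformly and $|\dot w_h|\to\infty$ in measure. Following Doss and Sussmann \cite{Doss,Sus}, note that $e^{-F_1w_h}y_h$ solves a linear equation with coefficient
\[
e^{-F_1w_h}\big(\Lambda(\dot w_h)-F_1\dot w_h\big)e^{F_1w_h}.
\]
This converges in $L^1(0,T)$ to $e^{-F_1W}F_0e^{F_1W}$, by bounded convergence. Hence $y_h$ converges uniformly to the solution of \eqref{red}.
\end{remark}

\begin{remark}\rm
Replacing $C$ by $\sigma C$ with $\sigma\ne0$ multiplies $F_1$ by $\sigma$ and leaves $F_0$ unchanged. Letting $h\to0$ and then $\sigma\to0$ in the uncontrolled system therefore leads to $\dot y=F_0y$. If $A_{22}$ is invertible, the noise-free system is $\dot y=\Lambda(0)y$, and
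\[
F_0-\Lambda(0)=(C_{12}C_{22}^{-1}-A_{12}A_{22}^{-1})\,A_{22}\,(C_{22}^{-1}C_{21}-A_{22}^{-1}A_{21}).
\]
By the choice of $C$, this can be any matrix of rank at most $n-m$. Thus arbitrarily weak white noise in the constraints can change the stability of the system, as in Example \ref{ex0}.
\end{remark}

\subsection{The LQ control problem}
Let $Q\ge0$, $H\ge0$ and $R>0$. We use the cost functional of \cite{LNW},
\[
J(u)=\frac12\,\Ex\Big[\int_0^T\big(x^\T Qx+u^\T Ru\big)dt+x(T)^\T E^\T HEx(T)\Big],\qquad x=x^u .
\]
Let $J_h(u)$ be the same expression with $x=x_h^u$.

\smallskip\textbf{Problem (LQ)$_h$.} Minimize $J_h$ over $\mathcal U_h$.
\smallskip

Put $\hat Q=N_y^\T QN_y$, $\hat S=N_u^\T QN_y$ and $\hat R=R+N_u^\T QN_u$. Consider the Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot\Sigma+\Sigma\tilde A+\tilde A^\T\Sigma+F_1^\T\Sigma F_1+\hat Q-\Xi^\T(\hat R+G_1^\T\Sigma G_1)^{-1}\Xi=0,\\
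&\Xi=\tilde B^\T\Sigma+G_1^\T\Sigma F_1+\hat S,\qquad \Sigma(T)=H_{11}.
\end{aligned}\right.
\end{equation}
We have $\hat R>0$ and $\hat Q-\hat S^\T\hat R^{-1}\hat S\ge0$. By \cite[Chapter 6, Theorems 6.1 and 7.2]{YZ}, equation \eqref{ric} has a unique solution $\Sigma\ge0$. The minimum of $J$ over $L^2_{\mathcal F}$ is $\frac12y_0^\T\Sigma(0)y_0$, and it is attained by the feedback $\bar u=-(\hat R+G_1^\T\Sigma G_1)^{-1}\Xi\bar y$ in \eqref{red}.

\begin{theorem}\label{lq}
Under {\rm(H4)$'$}, Problem {\rm(LQ)}$_h$ has a unique optimal control $\bar u_h$. As $h\to0$,
\[
J_h(\bar u_h)\to\tfrac12y_0^\T\Sigma(0)y_0,\qquad \|\bar u_h-\bar u\|\to0,\qquad \|x_h^{\bar u_h}-x^{\bar u}\|\to0 .
\]
\end{theorem}
\begin{pf}
The functionals $J_h$ and $J$ are continuous, strongly convex and at least $c\|u\|^2$. This gives the unique minimizer $\bar u_h$. By \eqref{unif},
\[
|J_h(u)-J(u)|\le o(1)(1+\|u\|^2)\qquad\text{on }\mathcal U_h .
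\]
Since $J_h(\bar u_h)\le J_h(0)$, the controls $\bar u_h$ are bounded. Choose $u_h\in\mathcal U_h$ with $u_h\to\bar u$. Then
\[
J(\bar u)\le J(\bar u_h)=J_h(\bar u_h)+o(1)\le J_h(u_h)+o(1)=J(\bar u)+o(1).
\]
This proves convergence of the values. The inequality $J(u)-J(\bar u)\ge c\|u-\bar u\|^2$ gives $\bar u_h\to\bar u$, and \eqref{unif} gives convergence of the states.
\end{pf}

\section{The case of several noises}
Let $W$ have dimension $d\ge2$, and let $E=\operatorname{diag}(I_m,0)$ with $1\le m<n$. Consider
\[
E\dot x=\big(A+C(\dot W_h)\big)x,\qquad C(z)=\sum_{i=1}^dz_iC^i .
\]
Definition \ref{deflim} applies without change. If $C_{22}(z)$ is invertible, let $F_1(z),F_0(z)$ be given by \eqref{FG} with $C(z)$ in place of $C$. They are homogeneous of degrees one and zero, and $F_1$ is odd. We consider the condition
\begin{equation}\label{ell}
\det C_{22}(z)\ne0\qquad\text{for all }z\in\R^d\setminus\{0\}.
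\end{equation}
Write $k=2^{4a+b}k'$ with $k'$ odd and $0\le b\le3$. The Radon--Hurwitz number of $k$ is $\mathrm{RH}(k)=8a+2^b$. By the theorem of Adams, Lax and Phillips \cite{ALP}, tuples satisfying \eqref{ell} exist if and only if $d\le\mathrm{RH}(n-m)$.

\begin{theorem}\label{multi}
There is an open dense set $\mathcal O$ of tuples $(C^1,\dots,C^d)$ with the following property. For every tuple in $\mathcal O$ and every $A$, a white-noise limit exists if and only if \eqref{ell} holds, and it is never strong. When it exists, it solves
\begin{equation}\label{Xd}
dX=\Ex\big[F_0(g)+\tfrac12F_1(g)^2\big]X\,dt+\sum_i\Ex[g_iF_1(g)]\,X\,dW_i+d\widetilde W\,X,\qquad X(0)=I .
\end{equation}
Here $g$ is a standard Gaussian vector, and $\widetilde W$ is a nonzero matrix Brownian motion, independent of $W$, with the covariance of $F_1(g)-\sum_ig_i\Ex[g_iF_1(g)]$. In particular, for fixed $A$, the set of tuples with a white-noise limit has nonempty interior if and only if $d\le\mathrm{RH}(n-m)$.
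\end{theorem}
\begin{pf}
Let $\mathcal O_+$ be the open set defined by \eqref{ell}. Let $\mathcal O_-$ consist of the tuples for which some $z^0\ne0$ satisfies
\[
\det C_{22}(z^0)=0,\qquad \nabla\det C_{22}(z^0)\ne0,\qquad C_{12}(z^0)\operatorname{adj}\big(C_{22}(z^0)\big)C_{21}(z^0)\ne0 .
\]
This set is open by the implicit function theorem. On both sets the system has index one, and $\Lambda(z)$ is given by \eqref{schur} with $C(z)$ in place of $zC$.

The union of the two sets is dense. Indeed, if \eqref{ell} fails, a linear reparametrization lets us assume that $C^1_{22}$ is singular. Perturb it to corank one, so that its adjugate is nonzero. Then perturb $C^1_{12}$, $C^1_{21}$ and $C^2_{22}$ so that $C^1_{12}\operatorname{adj}(C^1_{22})C^1_{21}\ne0$ and $\operatorname{tr}(\operatorname{adj}(C^1_{22})C^2_{22})\ne0$. The new tuple lies in $\mathcal O_-$.

\emph{Tuples in $\mathcal O_-$.} Put $\epsilon=\sqrt h$ and $q(g,\epsilon)=\det(C_{22}(g)+\epsilon A_{22})$. Then
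\[
h\Lambda(g/\epsilon)=\frac{\epsilon}{q(g,\epsilon)}\,\mathcal Q(g,\epsilon),
\]
where $\mathcal Q$ is a polynomial matrix with $\mathcal Q(z^0,0)\ne0$. Fix a small ball around $z^0$ and a small $a>0$. Let $\mathcal B_h$ consist of the points $g/\epsilon$ with $g$ in this ball and $a\le\epsilon/q(g,\epsilon)\le2a$. Since $\nabla_gq(z^0,0)\ne0$, we have $\pi_h\ge c\sqrt h$. On $\mathcal B_h$, the norm $|h\Lambda|$ lies between two fixed positive multiples of $a$, so $e^{h\Lambda}$ stays away from $I$.

If a limit existed, then $P^2=P$ as in Lemma \ref{lemP}, and so $P=I$. The proof of Lemma \ref{ins}(i) applies to vector-valued noise with $K=0$, and it gives a contradiction.

\emph{Tuples in $\mathcal O_+$.} Outside a large ball, $\varrho(z)=\Lambda(z)-F_1(z)-F_0(z)$ is $O(1/|z|)$. This region contributes $o(h)$ to $\Ex[|h\varrho(\xi_k)|\wedge1]$. The ball contributes at most $h^{d/2}\int_{\rm ball}(|h\varrho|\wedge1)\,dz$, which is $o(h)$ because $d\ge2$. With $g_k=\sqrt h\,\xi_k$ we therefore have
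\[
e^{h\Lambda(\xi_k)}-I=\sqrt h\,F_1(g_k)+h\big(F_0(g_k)+\tfrac12F_1(g_k)^2\big)+\text{negligible}.
\]
Donsker's theorem for $(g_k,F_1(g_k))$, the law of large numbers and Lemma \ref{kp} give \eqref{Xd}, jointly with $W$.

If the limit is strong, $X$ is a function of $W$. Since $X$ is invertible, \eqref{Xd} shows that $\widetilde W$ is then a function of $W$ too. By independence $\widetilde W=0$, which means that $F_1$ is linear. For the coordinate vectors $\mathbf e_1,\mathbf e_2$, the matrix $F_1(\mathbf e_1+\mathbf e_2)-F_1(\mathbf e_1)-F_1(\mathbf e_2)$ is a rational function of the tuple. It is not identically zero: take $C^1_{22}=C^2_{22}=I$, $C^1_{12}C^2_{21}\ne0$ and all other blocks zero. Remove its zero set from $\mathcal O_+$, and let $\mathcal O$ be the union of the rest with $\mathcal O_-$. The last assertion of the theorem now follows from \cite{ALP}.
\end{pf}

For instance, with an odd number of constraints and at least two noises, a generic system has no white-noise limit.

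\section{Examples}
In each example, $dW$ stands for $\dot W_h\,dt$ before passing to the limit.

\begin{example}\rm
Consider the index-one system
\[
dx_1=-x_3\,dt,\qquad 0=(x_1-x_2)\,dt-x_2\,dW,\qquad 0=(x_2-x_3)\,dt-x_3\,dW .
\]
Here $F(z)=-(1+z)^{-2}$. By Theorem \ref{main}, the limit exists but is not strong. It equals $e^{-S(t)}$, where $S(t)=\int_0^t\int\theta^{-2}\mathcal N_{-1}(ds,d\theta)$ is independent of $W$. Since $\Ex e^{-\mu S(t)}=e^{-t\sqrt{2\mu}}$, the process $S$ is a $\frac12$-stable subordinator. The mechanism is the classical convergence of sums of reciprocal powers to stable laws, see \cite{Fel}. With one more constraint in the chain we get $F(z)=-(1+z)^{-3}$, and there is no white-noise limit.
\end{example}

\begin{example}\rm
Let $\mathsf J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $y\in\R$ and $\eta,\nu\in\R^2$, consider
\[
dy=-\mathbf e_2^\T\nu\,dt,\qquad d\eta=\nu\,dt-\mathsf J\nu\,dW,\qquad 0=(\eta-\mathbf e_1y)\,dt+\mathsf J\eta\,dW .
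\]
Put $U(z)=(1,-z)^\T/(1+z^2)$ and $V(z)=(z,1)/(1+z^2)$. The frozen system imposes $\eta=U(z)y$ and conserves $y+V(z)\eta$, also across the initial jump. Since $V(z)U(z)=0$, we get $r=1$, $\Lambda=0$ and $\Pi=\binom1U(1\ \ V)$. Thus
\[
K(z,w)=\frac{z-w}{(1+z^2)(1+w^2)} .
\]
There are no real poles, and (H1)--(H3) hold, but (H3)$'$ fails. The limit is the pure jump process
\[
X(t)=\lim_{\rho\to\infty}\prod\big(1+K(z,w)\big),
\]
where the product runs over the points of $\mathcal N$ in $[0,t]\times[-\rho,\rho]^2$. All of the motion is produced by the consistency projectors.
\end{example}

\begin{example}\rm
With $\mathsf J$ as above, consider
\[
dy=(\eta_1+u)\,dt,\qquad 0=(\mathbf e_1y-\eta)\,dt+\mathsf J\eta\,dW,
\]
with $Q=I_3$, $R=1$, $H=0$ and $y_0\ne0$. As an It\^o equation, this has no solution for any control. However, (H4)$'$ holds, and the corrected equation gives $\eta=0$ and $\dot y=u$. By Theorem \ref{lq}, the optimal values converge to $\frac12y_0^2\tanh T$, and the optimal controls converge to $\bar u(t)=-\tanh(T-t)\,\bar y(t)$.
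\end{example}

\section{Conclusions}
For one noise and polygonal approximations, we have determined which regular triples have a nondegenerate white-noise limit, when it is strong, and which equation it solves. For generic coefficients, the ill-posedness of the It\^o model disappears once the Wong--Zakai correction is written in the form \eqref{corr}. Under (H4)$'$, this corrected equation also gives the limit of the finite-horizon LQ problems. For several noises we have settled the generic case. Controlled systems of higher index, LQ problems with real poles or infinite horizon, and non-generic systems with several noises are not covered here.

\section*{Appendix A}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
We keep the notation of Section 3.3.

\begin{lemma}\label{app}
Under {\rm(H1)--(H3)}, the limit in \eqref{Z} exists locally uniformly in probability, and $(W,Z_h)\Rightarrow(W,Z)$ in the Skorokhod topology.
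\end{lemma}
\begin{pf}
Let $\rho\ge1$ and $\mathcal S_\rho=[-\rho,\rho]^2$. Let $Z^\rho$ be given by \eqref{Z} with the integrals restricted to $|\theta|\le\rho$ and to $\mathcal S_\rho$. Put
\[
Z_h^\rho(t)=F_1W(t)+\big(F_0+\tfrac12F_1^2\big)t+\sum_{k\le t/h}\Big(\sum_p\gamma_p(\theta_{k,p})\mathbf 1_{\{|\theta_{k,p}|\le\rho\}}+K_k\mathbf 1_{\mathcal S_\rho}(\xi_k,\xi_{k-1})\Big).
\]

\emph{Truncation.} The terms $\bar b(\phi_k-\phi_{k-1})$ in \eqref{Dk} telescope to $O(\sqrt h)$, and $\sum_{k\le t/h}(\Delta W_k)^2\to t$. By \eqref{ek} and \eqref{Dk}, up to an error tending to zero uniformly on $[0,T]$ in probability, $Z_h-Z_h^\rho$ is the sum of the terms omitted by the indicators. We split $K$ as in \eqref{Kdec}.
\begin{itemize}
\item The omitted terms $\gamma_p$ have expected absolute sum at most $c/\rho$.
\item The omitted terms $K^0$, with norms truncated at one, have expected sum at most $c\iint_{\R^2\setminus\mathcal S_\rho}(|K^0|\wedge1)$.
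\item The omitted terms $\phi(\xi_k)a(\xi_{k-1})+b(\xi_k)\phi(\xi_{k-1})$ are centered, because $\phi$ is odd and $\mathcal S_\rho$ is symmetric in each variable. Those with $k$ of a given parity are independent. Their variances sum to at most $c\iint_{\R^2\setminus\mathcal S_\rho}|\phi(z)a(w)+b(z)\phi(w)|^2$, and this integrand is integrable on $\R^2$.
\end{itemize}
By \eqref{K0} and the inequalities of Markov and Kolmogorov,
\[
\lim_{\rho\to\infty}\limsup_{h\to0}\Pb\Big(\sup_{t\le T}|Z_h(t)-Z_h^\rho(t)|>\eta\Big)=0\qquad\text{for every }\eta>0 .
\]
The same three bounds for Poisson integrals show that $Z^\rho$ converges locally uniformly in probability. It remains to prove that $(W,Z_h^\rho)\Rightarrow(W,Z^\rho)$ for fixed $\rho$.

\emph{Poisson approximation.} Call each nonzero indicator in $Z_h^\rho$ a \emph{mark}. Divide the indices into blocks of length $n_h=\lceil h^{-1/2}\rceil$, and put $\delta=n_hh$. Discard the marks of pairs $(\xi_k,\xi_{k-1})$ that straddle two blocks. Their expected number up to time $T$ is $O(1/n_h)$. The blocks are now independent and identically distributed.

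Each mark has probability $O(h)$. Two different marks occur together with probability $O(h^{3/2})$ if they share a variable $\xi_k$, and $O(h^2)$ otherwise. Hence the expected number of pairs of marks in one block is $O(n_hh^{3/2}+\delta^2)=o(\delta)$. After division by $h$, the densities of $\theta_{k,p}$ and $(\xi_k,\xi_{k-1})$ converge locally uniformly to $(2\pi)^{-1/2}$ and $(2\pi)^{-1}$.

Let $S$ be the sum of the marked terms in one block, and let $\beta$ be the increment of $W$ over that block. For a real linear functional $f$, the preceding estimates give $\Ex e^{if(S)}=1+\delta\Psi(f)+o(\delta)$, where
\[
\Psi(f)=\sum_p\int_{-\rho}^\rho\big(e^{if(\gamma_p(\theta))}-1\big)\frac{d\theta}{\sqrt{2\pi}}+\iint_{\mathcal S_\rho}\big(e^{if(K(z,w))}-1\big)\frac{dz\,dw}{2\pi}.
\]
For $\tau\in\R$, H\"older's inequality gives
\[
\Ex\big|(e^{i\tau\beta}-1)(e^{if(S)}-1)\big|\le c(\Ex\beta^4)^{1/4}\,\Pb(S\ne0)^{3/4}=O(\delta^{5/4}).
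\]
Therefore
\[
\Ex e^{i\tau\beta+if(S)}=1+\delta\big(\Psi(f)-\tfrac12\tau^2\big)+o(\delta).
\]
So the random walk with steps $(\beta,S)$ converges at time one to a pair formed by $W$ and an independent compound Poisson process with exponent $\Psi$. For walks with independent and identically distributed steps, convergence at time one implies convergence in the Skorokhod topology \cite[Theorem 16.14]{Kal}.

With probability tending to one, no block up to time $T$ contains two marks. On that event, returning the marks to their original times is a time change of size at most $\delta$. Since $W$ is continuous, $(W,Z_h^\rho)\Rightarrow(W,Z^\rho)$.
\end{pf}

\end{document}
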